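\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{counterexample}[theorem]{Counterexample}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}

\title{On the Undecidability of Local Controllability of Quadratic Systems with Two Unactuated Directions and a Fixed Control Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small-time local controllability of systems with quadratic drift and constant control vector fields is studied as a function of the number $k$ of unactuated directions. For a cyclic class containing the Sprott system, the Lorenz system and the rigid body, Mouyebe and Bloch gave a rank test for $k=1$ under side assumptions, and left larger $k$ open. It is shown that, for controls in the unit cube, no algorithmic test exists for any $k\ge2$. A family is constructed in their class, with $k=2$ and a fixed state dimension, in which only one matrix entry varies and controllability is $\Pi^0_2$-complete. Neither $k\ge2$ nor the fixed control bound can be dropped. For $k=1$ the criterion is elementary. For $k=2$ and arbitrarily small controls, a necessary and sufficient condition is derived for all quadratic drifts, and it is semialgebraic and decidable.
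\end{abstract}

\section{Introduction}

Controllability of a linear system is decided by the rank of one matrix, and much of geometric control theory is a search for a nonlinear substitute. For small-time local controllability this search has produced general sufficient conditions, such as that of Sussmann \cite{Sus87}. It has also produced a growing list of obstructions, from the first one in \cite{Sus83} to those of Beauchard and Marbach \cite{BM18,BM22} and Gherdaoui \cite{Ghe}; see \cite{Mar} for a recent survey. The two lists do not meet, and Agrachev \cite{Agr} asked whether finitely many differentiations can suffice at all. Sontag \cite{Son} proved that controllability is NP-hard for subsystems of bilinear systems, and Kawski \cite{KawC} proved NP-hardness of small-time local controllability. We know of no stronger published lower bound for the latter property.

It is therefore natural to restrict the class of systems. Quadratic drifts with constant control vector fields were studied by Aguilar \cite{Agu} and by Krastanov and Nikolova \cite{KN}. Mouyebe and Bloch \cite{MB} restrict the class in two more ways. The quadratic terms couple each coordinate only to the next two around a ring, and the systems are graded by their \emph{rank of underactuation} $k$, which is the number of states minus the number of controls. For $k=1$ they obtain a Kalman-type criterion under an assumption on the drift, and they name higher ranks as an open direction. There is good reason for optimism about $k=2$. A feedback removes the drift from all equations but two, and what remains is a planar system driven through integrators.

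In this work we show that the program nevertheless stops at $k=1$ when the controls obey $|u_i|\le1$. We construct a family of systems in the class of \cite{MB}, with $k=2$, in which only one entry $-\iota$ of the linear part varies. The system with index $\iota\in\mathbb{N}$ is small-time locally controllable exactly when the $\iota$-th recursively enumerable set is infinite (Theorem~\ref{thm:main}). Next, we show that the optimism is justified when the controls are required to be arbitrarily small. In that case we give a necessary and sufficient condition for $k=2$, valid for every quadratic drift, and it is decidable (Theorem~\ref{thm:small}). Thus two standard definitions of small-time local controllability lie on opposite sides of decidability for the same systems. Finally, we draw the consequences for controllability tests.

The mechanism is saturation. We arrange that one unactuated direction can be gained only if a large group of controls stays, on average, very close to a vertex of its cube. The coordinates driven by these controls must then follow their drift, although they count as actuated, and that drift can carry a computation.

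Some ingredients are borrowed. That controllability can depend on the control bound is known from the examples of Kawski \cite{KawH}. The identity \eqref{eq:toyV} below is an analogue of an integration by parts used for Jakubczyk's system \cite[Example~1.2]{Mar}. The use of periodic functions and differential equations to transfer Hilbert's tenth problem to analysis is familiar from Richardson \cite{Ric} and Denef and Lipshitz \cite{DL}.

\subsection{Setup and Notation}

We consider the systems
\begin{equation}\label{eq:sys}
\Sigma_k:\qquad \dot x=Lx+\Phi(x)+u_1f_1+\dots+u_{n-k}f_{n-k},\qquad x\in\R^n,\quad |u_i|\le\rho .
\end{equation}
Here $L$ is linear, $\Phi$ is homogeneous quadratic, the $f_i$ are constant and linearly independent, and the controls are measurable. We put $S_0=\operatorname{Span}\{f_1,\dots,f_{n-k}\}$. The system belongs to the class $\mathcal C$ of \cite{MB} if, with indices modulo $n$,
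\begin{equation}\label{eq:class}
\Phi_\nu(x)=a_\nu x_{\nu+1}^2+b_\nu x_{\nu+2}^2+c_\nu x_{\nu+1}x_{\nu+2},\qquad 1\le \nu\le n .
\end{equation}

Let $\mathcal R_\rho(T)$ be the set of points reachable from the origin in time at most $T$. Since one can wait at the origin, it is also the set reachable in time exactly $T$. The system is \emph{$\rho$-STLC} if $\mathcal R_\rho(T)$ is a neighborhood of the origin for every $T>0$. This is small-time local controllability in the sense of \cite{MB}, for the control set $[-\rho,\rho]^{n-k}$. The system is \emph{STLC with small controls} if it is $\rho$-STLC for every $\rho>0$, which is the notion called $L^\infty$-STLC in \cite{BM22}.

The \emph{Kalman space} is $\mathcal K=\sum_{j\ge0}L^jS_0$. By the \emph{linear test} \cite{Cor}, the system is STLC with small controls if $\mathcal K=\R^n$. We will use the following variant.

\begin{lemma}\label{lem:transverse}
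Suppose that $\mathcal K$ is a hyperplane, and let $\Gamma$ be a $C^1$ curve crossing it transversally at the origin. If $\mathcal R_\rho(T)$ contains a neighborhood of the origin in $\Gamma$ for every $T>0$, then the system is $\rho$-STLC.
\end{lemma}

\begin{proof}
Choose $n-1$ bounded controls on $[0,T]$ whose end points for the linearized system span $\mathcal K$. Map an initial point in $\Gamma$ and a linear combination of these controls to the state at time $T$. Since $\mathcal K$ is $L$-invariant, $e^{TL}$ preserves transversality to $\mathcal K$, so this map has an invertible differential at zero. By the inverse function theorem, $\mathcal R_\rho(2T)$ is a neighborhood of the origin.
\end{proof}

The letter $C$ denotes constants that may depend on the system and may change from line to line. Notation introduced in Section~\ref{sec:undec} or Section~\ref{sec:small} is local to that section.

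\subsection{Two Examples in this Class}

\paragraph{A system with a critical control bound.}
In the coordinates $(\zeta,z,y,Y)$, the system
\begin{equation}\label{eq:toy}
\dot\zeta=2zy,\qquad \dot z=-\tfrac12z+y+yY,\qquad \dot y=u_1,\qquad \dot Y=-Y+u_2
\end{equation}
belongs to $\mathcal C$ and has $k=2$. Put $\psi=z/(1+Y)$ and $V=\zeta-z^2/(1+Y)$. A direct computation gives
\begin{equation}\label{eq:toyV}
\dot V=\psi^2(1+Y+\dot Y)=\psi^2(1+u_2).
\end{equation}
For $\rho=1$ the function $V$ cannot decrease, but it stays constant while $u_2=-1$. A very small additional term in the \emph{actuated} equation for $Y$ can therefore decide controllability. System \eqref{eq:toy} is the core of our construction.

\paragraph{A caution about accessibility.}
In \cite{MB} one defines $S_{\lambda+1}=S_\lambda+\operatorname{Span}\{L\omega,\Phi(\omega)\mid\omega\in S_\lambda\}$, and $S_k=\R^n$ is stated to be equivalent to strong accessibility. We do not use this statement, because its sufficiency part fails for $k=2$.

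\begin{counterexample}
The system $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_1x_2$ belongs to $\mathcal C$ and has $S_2=\R^3$. It is not accessible, since $x_3-x_2^2/2$ is conserved.
\end{counterexample}

The difficulty exhibited below is unrelated to this one, as all the systems in our family are strongly accessible (Remark~\ref{rem:rho}).

\section{Undecidability for Rank 2 Underactuation}\label{sec:undec}

We start from two classical facts. Let $(\W_\iota)_{\iota\in\mathbb N}$ be the standard enumeration of the recursively enumerable subsets of $\mathbb N$. The first fact is the Davis--Putnam--Robinson--Matiyasevich theorem, applied to the set $\{(\iota,a_1)\mid a_1\in\W_\iota\}$ and combined with Lagrange's four-square theorem.

\begin{proposition}[\cite{Dav}]\label{prop:MRDP}
There is a polynomial $D\in\mathbb Z[\iota,a_1,\dots,a_r]$ such that, for every $\iota\in\mathbb N$,
\[
\W_\iota=\{a_1\mid a\in\mathbb Z^r,\ D(\iota,a)=0\}.
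\]
\end{proposition}

\begin{proposition}[\cite{Soa}]\label{prop:Inf}
The set $\{\iota\mid \W_\iota\text{ is infinite}\}$ is $\Pi^0_2$-complete. In particular, neither it nor its complement is recursively enumerable.
\end{proposition}

We fix $D$ and denote its total degree by $d$.

\subsection{Diophantine Equations as Constrained Oscillations}

Let $\xi=(\xi',\xi'')$ be the real vector with components
\[
\xi'=(\eps,\alpha_1,\dots,\alpha_r,w_0,\dots,w_r),\qquad
\xi''=(\delta,\sigma_0,\dots,\sigma_r,\gamma_1,\dots,\gamma_r).
\]
Here $\eps,\alpha_j,\delta$ are real, and $w_j,\sigma_j,\gamma_j$ belong to $\mathbb C=\R^2$. We abbreviate the linear equations $\dot\eps=0$, $\dot\alpha_j=0$, $\dot w_j=\sigma_j$ as $\dot\xi'=\Lambda\xi$. With the convention $\alpha_0=\eps$, consider the polynomial constraints
\begin{equation}\label{eq:constraints}
\begin{gathered}
\eps^4\sigma_j=\ii\alpha_jw_j\quad(0\le j\le r),\qquad
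\eps^4(w_j-\eps^7)=\gamma_j(w_0-\eps^7)\quad(1\le j\le r),\\
|w_0|^2=\eps^{14},\qquad \delta\alpha_1=\eps,\qquad \eps^dD(\iota,\alpha_1/\eps,\dots,\alpha_r/\eps)=0 .
\end{gathered}
\end{equation}
Let $E(\xi)$ be the sum of the squared moduli of their residuals.

The first group of constraints makes $w_j$ rotate $\alpha_j/\eps$ times as fast as $w_0$. The second makes $w_j$ return to $\eps^7$ whenever $w_0$ does, which forces $\alpha_j/\eps$ to be an integer. The next lemma makes this quantitative. Put $M=d+19$ and $N=3M$.

\begin{lemma}\label{lem:dioph}
Fix $\iota\in\mathbb N$.
\begin{enumerate}
\item[(a)] If $\W_\iota$ is infinite, then for every $\eta>0$ there is a smooth curve $\xi(t)$, $t\in\R$, with $|\xi|,|\dot\xi|\le\eta$, $E(\xi)=0$, $\dot\xi'=\Lambda\xi$ and $\eps>0$.
\item[(b)] If $\W_\iota$ is finite, then for every $K>0$ there is $\eta>0$ with the following property. Let $h>0$, and let $\xi$ be a $K$-Lipschitz curve on $I=[t_0,t_0+h^2]$ with $|\xi|\le\eta$ and $|\eps(t_0)|=h$. Then
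\[
\int_I\big(E(\xi)+|\dot\xi'-\Lambda\xi|\big)\,dt\ge h^N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an integer zero $a$ of $D(\iota,\cdot)$ with $a_1>2/\eta$. Put $a_0=1$ and $\vartheta=t/\eps^3$, and set
\[
\alpha_j=a_j\eps,\quad \delta=\frac1{a_1},\quad w_j=\eps^7e^{\ii a_j\vartheta},\quad
\sigma_j=\ii a_j\eps^4e^{\ii a_j\vartheta},\quad
\gamma_j=\eps^4\,\frac{e^{\ii a_j\vartheta}-1}{e^{\ii\vartheta}-1}.
\]
The last quotient is a trigonometric polynomial. All the equations hold, and all components except the constant $\delta$ are $O(\eps)$, as are their derivatives. It remains to take $\eps>0$ small.

(b) Suppose not. Then there is a sequence of such curves with $\sup|\xi|\to0$ and with integral less than $h^N$. The estimates below are uniform along this sequence.

The function $\sqrt{E(\xi(t))}$ is Lipschitz with a bounded constant. If its maximum on $I$ is $\mu$, then $\mu^2\min(\mu,h^2)\le C\int_IE\le Ch^{3M}$, so $\mu=O(h^M)$. Moreover $\eps$ and the $\alpha_j$ vary by at most $h^N$ on $I$. Hence \eqref{eq:constraints} holds on $I$ up to errors $O(h^M)$, even with $\eps$ and the $\alpha_j$ frozen at time $t_0$.

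Write $\eps_0=\eps(t_0)$, $a_j=\alpha_j(t_0)/\eps_0$ and $\hat w_j=w_j/\eps_0^7$. The function $\frac{d}{dt}\hat w_j-\ii a_j\eps_0^{-3}\hat w_j$ has norm $O(h^{M-11})$ in $L^1(I)$. Since $a_j$ is real,
\begin{equation}\label{eq:rot}
\hat w_j(t)=e^{\ii a_j(t-t')/\eps_0^3}\,\hat w_j(t')+O(h^{M-11}),\qquad t,t'\in I .
\end{equation}
The other constraints give
\[
|\hat w_0|=1+O(h^{M-14}),\qquad |\hat w_j-1|\le h^{-4}|\hat w_0-1|+O(h^{M-11}).
\]
We have $a_0=1$, and eventually $|I|=h^2>4\pi h^3$. So there are two times $t_1$ and $t_1+2\pi h^3$ in $I$ at which $\hat w_0=1+O(h^{M-14})$. At both of them $\hat w_j=1+O(h^{M-18})$, and \eqref{eq:rot} gives $e^{2\pi\ii a_j}=1+O(h^{M-18})$.

Thus $a=(a_1,\dots,a_r)$ lies within $O(h^{M-18})$ of an integer vector $\bar a$. Since $|a|=O(1/h)$ and $D(\iota,a)=O(h^{M-d})$, we obtain $D(\iota,\bar a)=O(h^{M-18-d})=O(h)$. This integer is eventually zero, and then $\bar a_1\in\W_\iota$. Finally, $\delta a_1=1+O(h^{M-1})$ and $\delta\to0$, so $|\bar a_1|\to\infty$. This contradicts the finiteness of $\W_\iota$.
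\end{proof}

\subsection{Construction of the System}

Introduce two more real variables $z,y$ and the polynomial
\begin{equation}\label{eq:P}
P(z,y,\xi)=y^2+E(\xi)+\eps^{2N+2}-\eps^Nz .
\end{equation}
We would like to add a small multiple of $P$ to the equation for $Y$ in \eqref{eq:toy}. To remain in $\mathcal C$, we split the evaluation of $P$ into elementary steps.

The polynomial $P$ is the sum of $y\cdot y$, of $\eps^N(\eps^{N+2}-z)$, and of the squares of the real and imaginary parts of the residuals of \eqref{eq:constraints}. In each of these products, both factors are fixed integer polynomials in $z,y,\xi$ and $\iota\eps$ without constant term. Hence $P$ is the last value $m_J$ computed by a sequence of assignments
\[
m_j=G_j(z,y,\xi,m_1,\dots,m_{j-1}),\qquad 1\le j\le J,
\]
with the following properties.
\begin{enumerate}
\item $G_1=\iota\eps$, and no other step depends on $\iota$.
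\item Each $G_j$ is either an integer linear form or the product $m_{j-2}m_{j-1}$. In the latter case $G_{j-2}$ and $G_{j-1}$ are linear. This is arranged by copying both factors just before each multiplication.
\item $G_J=\sum_{j\in\Pi}m_j$ for some set $\Pi$ of product steps.
\end{enumerate}
From now on the $m_j$ are independent variables, and we put $g_j=m_j-G_j$.

\begin{lemma}\label{lem:theta}
There is a polynomial map $\theta(z,y,\xi,m)\in\R^J$ such that $m_J=P+\theta\cdot g$ and $\theta(0)\in\{0,1\}^J$.
\end{lemma}

\begin{proof}
The triangular substitution $m\mapsto g$ has a polynomial inverse and fixes the origin. In the variables $(z,y,\xi,g)$, the polynomial $m_J-P$ vanishes at $g=0$, so it has the form $\theta\cdot g$. We have $m_J=g_J+\sum_{j\in\Pi}(g_j+m_{j-2}m_{j-1})$, and $P$ has no linear part. So the linear part of $m_J-P$ is $g_J+\sum_{j\in\Pi}g_j$.
\end{proof}

Let $l=J+\dim\xi'$ and $\kappa=1/(16Jl(l+1))$. For controls $u_0,\dots,u_l$ we write
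\[
\bar u=\frac1{l+1}\sum_{i=0}^lu_i,\qquad
\Delta=(u_i-u_0)_{1\le i\le l}=(\Delta^p,\Delta^\xi)\in\R^J\times\R^{\dim\xi'} .
\]
The state of the system $\Sigma^\iota$ consists of $z,y,Y,\xi,m$, a vector $p\in\R^J$, and scalars $\zeta_0,\dots,\zeta_J$. With further controls $v_1,\dots,v_J$ and a control vector $\tilde v$, its equations are
\begin{equation}\label{eq:big}
\Sigma^\iota:\qquad
\left\{
\begin{aligned}
\dot\zeta_0&=2zy-(v_1+\dots+v_J), &\qquad \dot\zeta_j&=p_j^2+v_j\quad(1\le j\le J),\\
\dot z&=-\tfrac12z+y+yY, & \dot Y&=-Y+\kappa m_J+\bar u,\\
\dot p&=g+\Delta^p, & \dot\xi'&=\Lambda\xi+\Delta^\xi,\\
(\dot y,\dot\xi'',\dot m)&=\tilde v .
\end{aligned}
\right.
\end{equation}
We put $\zeta=\zeta_0+\dots+\zeta_J$, so that $\dot\zeta=2zy+|p|^2$.

\begin{lemma}\label{lem:class}
For a suitable ordering of the coordinates, $\Sigma^\iota$ belongs to $\mathcal C$. It has $S_0=\{z=\zeta=0\}$, $k=2$ and $\mathcal K=\{\zeta=0\}$. Its coefficients are rational and independent of $\iota$, except for one entry of $L$, which equals $-\iota$.
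\end{lemma}

\begin{proof}
Begin with the block $(\zeta_0,z,y,Y)$. Append a block $(\zeta_j,p_j,m_{j-2},m_{j-1})$ for each product step and a block $(\zeta_j,p_j)$ for each linear step. These blocks are disjoint by property~2. Put the remaining coordinates last. The only quadratic terms in \eqref{eq:big} are $2zy$, $yY$, $p_j^2$ and $-m_{j-2}m_{j-1}$, and each is now placed as \eqref{eq:class} requires.

The map $(u_0,\dots,u_l)\mapsto(\bar u,\Delta)$ is invertible, so the control vectors form a basis of $\{z=\zeta=0\}$. The equation for $z$ contains the linear term $y$, while that for $\zeta$ has no linear part. This gives $\mathcal K$. The index $\iota$ occurs only in $g_1=m_1-\iota\eps$.
\end{proof}

As before, let $\psi=z/(1+Y)$ and $V=\zeta-z^2/(1+Y)$. The computation in \eqref{eq:toyV} now gives
\begin{equation}\label{eq:V}
\dot V=|p|^2+\psi^2(1+\bar u+\kappa m_J).
\end{equation}
If $\rho=1$, then $|u_i-u_0|\le(1+u_i)+(1+u_0)\le(l+1)(1+\bar u)$, and so
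\begin{equation}\label{eq:lock}
|\Delta|\le l(l+1)(1+\bar u).
\end{equation}
Thus every deviation of $p$ or $\xi'$ from its drift has a cost in \eqref{eq:V}.

\subsection{Small-Time Local Controllability of the System}

\begin{proposition}\label{prop:yes}
If $\W_\iota$ is infinite, then $\Sigma^\iota$ is $1$-STLC.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:transverse} with $\Gamma$ the $\zeta_0$-axis. Consider the subspace
\[
\mathcal Z=\{z=y=0,\ p=0,\ \zeta_1=\dots=\zeta_J=0\}.
\]
On $\mathcal Z$ the drift takes values in $S_0$, does not depend on $\zeta_0$, and vanishes on $\Gamma$. So there is $c>0$ such that every segment in $\mathcal Z$ that has constant $\zeta_0$ and lies within distance $c$ of $\Gamma$ can be followed at speed $c$ with admissible controls.

Fix a small $\tau>0$ and a nonzero function $\phi\ge0$ in $C_c^\infty(0,\tau)$. Let $\xi(t)$ be given by Lemma~\ref{lem:dioph}(a), where $\eta$ will be small in terms of $\tau$ and $\phi$. For $\lambda\in[-1,1]$ define, on $[0,\tau]$,
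\[
z=\lambda\eps^{N+1}\phi,\qquad y=\frac{\dot z+z/2}{1+Y},\qquad
\dot Y=-1-Y+\kappa P(z,y,\xi),\quad Y(0)=0 .
\]
Let $m$ be determined by $g=0$, let $p=0$ and $\zeta_1=\dots=\zeta_J=0$, and let $\zeta_0=\int_0^t2zy$. This is a trajectory of \eqref{eq:big} with $u_0=\dots=u_l=-1$ and $v_j=0$. As $\eta\to0$, the function $Y$ tends to $e^{-t}-1$, and $z,y,\xi,m$ tend to zero in $C^1$, uniformly in $\lambda$. So $\tilde v$ is admissible for small $\eta$.

Both ends of this trajectory lie in $\mathcal Z$, within distance $2\tau$ of $\Gamma$. Since $m_J=P$, $E=0$ and $y=O(\eps^{N+1})$, formula \eqref{eq:V} gives
\[
\zeta_0(\tau)=V(\tau)=-\kappa\lambda^3\eps^{4N+3}\int_0^\tau\frac{\phi^3}{(1+Y)^2}\,dt+O(\eps^{4N+4}).
\]
For small $\eta$, this continuous function of $\lambda$ takes opposite signs at $\lambda=\pm1$. Join the origin to the initial point, and the final point to $\Gamma$, by segments as above. We reach a neighborhood of the origin in $\Gamma$ in time at most $(1+4/c)\tau$, and $\tau$ is arbitrarily small.
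\end{proof}

\begin{proposition}\label{prop:no}
If $\W_\iota$ is finite, then $\Sigma^\iota$ is not $1$-STLC. More precisely, for small $T$ the set $\mathcal R_1(T)$ contains no point with $z=0$ and $\zeta<0$.
\end{proposition}

\begin{proof}
Consider an admissible trajectory from the origin with $z(T)=0$. Its velocity is bounded and its state is $O(T)$, uniformly in the control. We take $T$ small throughout. In particular $|\theta|\le2\sqrt J$ and $|z|\le2|\psi|$.

\emph{Step 1: elimination of the auxiliary variables.}
By Lemma~\ref{lem:theta} we have $m_J=P+\theta\cdot(\dot p-\Delta^p)$. Hence $\tilde V=V-\kappa\psi^2\,\theta\cdot p$ satisfies
\[
\frac{d\tilde V}{dt}=|p|^2-\kappa\,p\cdot\frac{d}{dt}(\psi^2\theta)
+\psi^2\big(1+\bar u-\kappa\,\theta\cdot\Delta^p+\kappa P\big).
\]
By \eqref{eq:lock} and the choice of $\kappa$, we have $1+\bar u-\kappa\,\theta\cdot\Delta^p\ge\kappa|\Delta|$. Since $\dot\theta$ is bounded and $2\kappa|\theta|^2\le\frac14$, completing the square gives
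\[
|p|^2-\kappa\,p\cdot\frac{d}{dt}(\psi^2\theta)\ge-\frac{\kappa^2}4\big|2\psi\dot\psi\,\theta+\psi^2\dot\theta\big|^2
\ge-\frac\kappa4\psi^2\dot\psi^2-C\psi^4 .
\]
Moreover $\dot\psi=y+O(\psi)$, so $y^2\ge\frac12\dot\psi^2-C\psi^2$. Write $R=E(\xi)+|\dot\xi'-\Lambda\xi|$, and recall that $\dot\xi'-\Lambda\xi=\Delta^\xi$. With \eqref{eq:P}, these estimates give
\[
\frac{d\tilde V}{dt}\ge\kappa\psi^2\Big(\tfrac14\dot\psi^2-C\psi^2+R+\eps^{2N+2}-2|\eps|^N|\psi|\Big).
\]
Poincar\'e's inequality for $\psi^2$ reads $\int_0^T\psi^4\le4T^2\int_0^T\psi^2\dot\psi^2$. As $\tilde V(0)=0$ and $\tilde V(T)=\zeta(T)$, we conclude that
\begin{equation}\label{eq:F}
\zeta(T)\ge\kappa\int_0^TF\,dt,\qquad
F=\psi^2\Big(\tfrac18\dot\psi^2+R+\eps^{2N+2}-2|\eps|^N|\psi|\Big).
\end{equation}

\emph{Step 2: localization in time.}
For $t>T$ put $\psi(t)=0$ and $\xi(t)=\xi(T)$, so that $F=0$ there. Both functions remain Lipschitz. Since $\eps(0)=0$ and $|2\eps\dot\eps|\le\frac12$, the map $\chi(t)=t+\eps(t)^2$ is an increasing homeomorphism of $[0,\infty)$. Its fixed points are the zeros of $\eps$.

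Each component of $\{\eps\ne0\}$ is therefore tiled by the intervals between consecutive points of a two-sided orbit of $\chi$. These intervals have the form $I=[t_0,t_0+h^2]$ with $h=|\eps(t_0)|$. Since $F\ge0$ where $\eps=0$, it suffices to prove $\int_IF\ge0$ for each of them.

On $I$ we have $|\eps|=h(1+O(h))$, so $|\eps|^N\le2h^N$ and $\eps^{2N+2}\ge\frac12h^{2N+2}$. Let $Z=\max_I|\psi|$. The negative term of $F$ contributes at least $-4h^{N+2}Z^3$ to the integral.

If $\min_I|\psi|\ge Z/2$, then Lemma~\ref{lem:dioph}(b) gives
\[
\int_IF\ge\tfrac14Z^2h^N-4h^{N+2}Z^3\ge0 .
\]
Otherwise $\int_I\psi^2|\dot\psi|\ge\frac13(Z^3-Z^3/8)\ge\frac14Z^3$. Since $\frac18\dot\psi^2+\frac12h^{2N+2}\ge\frac12h^{N+1}|\dot\psi|$, we get
\[
\int_IF\ge\tfrac18h^{N+1}Z^3-4h^{N+2}Z^3\ge0,
\]
because $h\le1/32$ for small $T$. Hence $\zeta(T)\ge0$ by \eqref{eq:F}.
\end{proof}

We can now state the central result of the paper.

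\begin{theorem}\label{thm:main}
There is a dimension $n$ and a family $(\Sigma^\iota)_{\iota\in\mathbb N}$ of systems in $\R^n$ with the following properties.
\begin{enumerate}
\item Each $\Sigma^\iota$ belongs to $\mathcal C$, has rational coefficients, and has rank of underactuation $2$.
\item One entry of $L$ equals $-\iota$, and all other coefficients are independent of $\iota$.
\item With controls in $[-1,1]^{n-2}$, the system $\Sigma^\iota$ is small-time locally controllable from the origin if and only if $\W_\iota$ is infinite.
\end{enumerate}
In particular, the set of $\iota$ for which $\Sigma^\iota$ is $1$-STLC is $\Pi^0_2$-complete.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:class} with Propositions~\ref{prop:yes}, \ref{prop:no} and \ref{prop:Inf}.
\end{proof}

\begin{remark}\label{rem:rho}
The bound $\rho=1$ is critical for the whole family. If $\rho<1$, then \eqref{eq:V} gives $\dot V\ge0$ near the origin, so no $\Sigma^\iota$ is $\rho$-STLC.

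If $\rho>1$, then every $\Sigma^\iota$ is $\rho$-STLC. To see this, repeat the proof of Proposition~\ref{prop:yes} with $\xi=0$, with $z=\lambda\phi$ for small $\lambda$, and with $u_0=\dots=u_l=\bar u\in\{0,-\rho\}$. Then $\dot V=\psi^2(1+\bar u+\kappa y^2)$, and the two values of $\bar u$ give the two signs.

It follows that every $\Sigma^\iota$ satisfies the Lie algebra rank condition at the origin \cite{Cor}. As the drift vanishes there, every $\Sigma^\iota$ is strongly accessible from the origin.
\end{remark}

\section{Necessary and Sufficient Conditions for Small Controls}\label{sec:small}

We now show that Theorem~\ref{thm:main} has no analogue for $k=1$, and none for $k=2$ with small controls. In this section $\Phi$ is any homogeneous quadratic map.

Linear coordinates $x=(y,z)\in\R^{n-k}\times\R^k$ put $\Sigma_k$ in the form
\[
\dot y=u+O(|x|),\qquad \dot z=g(y,z),\qquad g(y,0)=By+Q(y),
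\]
with $B$ linear and $Q$ homogeneous quadratic. Trajectories from the origin satisfy $|x|=O(\rho T)$, so a feedback of size $O(|x|)$ does not affect STLC with small controls. In studying that property we may therefore assume $\dot y=u$, and we may shift $y$ by any linear function of $z$. A quadratic form is called \emph{indefinite} if it takes both signs.

We will often use the following observation. Suppose that a coordinate function $\zeta$ vanishes at the origin and satisfies $\dot\zeta=h(x)+c(x)\zeta$. Along trajectories from the origin,
\begin{equation}\label{eq:duhamel}
\zeta(T)=\int_0^T\omega\,h\,dt,\qquad \omega(t)=\exp\int_t^Tc>0 .
\end{equation}
If $h$ does not change sign near the origin, then the system is not $\rho$-STLC for any $\rho$.

The next two statements belong to the known second-order theory \cite{Bas,HL,Agu}, and we include their short proofs for completeness. The first removes the side assumptions from the rank~1 theorem of \cite{MB}.

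\begin{proposition}\label{prop:rank1}
For every $\rho>0$, the system $\Sigma_1$ is $\rho$-STLC if and only if $B\ne0$ or $Q$ is indefinite.
\end{proposition}

\begin{proof}
If $B\ne0$, the linear test applies. If $B=0$, then \eqref{eq:duhamel} holds with $\zeta=z$ and $h=Q(y)$, which settles the semidefinite case. If $Q$ is indefinite, take $y=\eps\phi(t)\bar y$ with $0\ne\phi\in C_c^\infty(0,T)$. Then $z(T)$ has the sign of $Q(\bar y)$ and tends continuously to zero with $\eps$. Apply Lemma~\ref{lem:transverse}.
\end{proof}

From here on $k=2$.

\begin{lemma}\label{lem:B0}
Suppose that $B=0$.
\begin{enumerate}
\item[(i)] If $\lambda\cdot Q$ is indefinite for all $\lambda\ne0$, then $\Sigma_2$ is STLC with small controls.
\item[(ii)] If $\lambda\cdot Q\ge|Q|$ for some $\lambda\neq0$, then it is not.
\item[(iii)] In the remaining case, choose coordinates for $z$ in which $Q_2\ge0$. Then there is $y_0\in\ker Q_2$ with $Q_1(y_0)=0$ and $dQ_1(y_0)\ne0$.
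\end{enumerate}
\end{lemma}

\begin{proof}
(i) Finitely many values $Q(\bar y_i)$ positively span $\R^2$. Take $y=\sum\sqrt{c_i}\,\phi_i(t)\bar y_i$, where $c_i\ge0$ and the $\phi_i\in C_c^\infty(0,T)$ have disjoint supports and unit $L^2$ norm. Then $y(T)=0$ and
\[
z(T)=\sum c_i\big(Q(\bar y_i)+O(T)\big)+O(|c|^{3/2}).
\]
For small $T$ the linear part has a continuous, positively homogeneous right inverse with values in $\{c\ge0\}$. By Brouwer's theorem we reach a neighborhood of the origin in $\{y=0\}$. Appending small constant controls gives a full neighborhood, by the inverse function theorem.

(ii) From $\dot z=Q(y)+O(|z|)$ we get $|z|\le C\int_0^T|Q|$. Hence $\lambda\cdot z(T)\ge(1-CT)\int_0^T|Q|\ge0$ for small $T$.

(iii) Suppose that there is no such $y_0$. Then $Q_1$ is semidefinite on $\ker Q_2$, and its zeros there lie in $\ker Q_1$. For a suitable sign and large $c$, the form $cQ_2\pm Q_1$ is then positive definite modulo $\ker Q_1\cap\ker Q_2$. This is case (ii).
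\end{proof}

If $B$ has rank two, the linear test applies. If $B$ has rank one, or in case (iii) above, we can choose coordinates for $z$ such that
\begin{equation}\label{eq:normal}
\begin{gathered}
g_1=b(y)+Q_1(y)+O(|z|),\qquad g_2=az_1+H(y,z_1)+O(|z_2|),\\
H(y,z_1)=q(y)+z_1\ell(y)+rz_1^2 .
\end{gathered}
\end{equation}
Here $b$ and $\ell$ are linear forms, $a,r\in\R$, and $q=Q_2$. When $q$ is semidefinite we take $q\ge0$ and put $\cN=\ker q$. The linearization is controllable exactly when $b\ne0$ and $a\ne0$.

\subsection{Loops}

Suppose that $b\ne0$ and $a=0$, and write $y=(y_1,w)$ with $b(y)=y_1$. A \emph{loop} is a pair $(s,w)$ of smooth functions with compact support in $(0,T)$.

Given a loop that is small in $C^2$, put $z_1=s$, solve $g_1=\dot s$ for $y_1$ by the implicit function theorem, and integrate the resulting equation for $z_2$. This gives a trajectory from the origin with small controls. It ends on the curve $\{z_1=0,\ w=0,\ g_1=0\}$, which is transverse to $\mathcal K=\{z_2=0\}$. We call $z_2(T)$ the \emph{gain} of the loop.

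Small loops form a convex set on which the gain is continuous. Lemma~\ref{lem:transverse} therefore yields the following principle: \emph{if for all small $T$ there are arbitrarily small loops with gains of both signs, then $\Sigma_2$ is STLC with small controls.} As the loop tends to zero, the weight in \eqref{eq:duhamel} tends to $\omega_0(t)=e^{c(0)(T-t)}=1+O(T)$.

\begin{lemma}\label{lem:quad}
Suppose that $b\ne0$ and $a=0$. Then $\Sigma_2$ is STLC with small controls in each of the following cases:
\begin{enumerate}
\item[(i)] $q$ is indefinite;
\item[(ii)] $q\ge0$, and $\ell$ is not identically zero on $\cN\cap\ker b$;
\item[(iii)] $q\ge0$, $b|_\cN\ne0$, $\ell|_\cN=0$, and $H$ is indefinite.
\end{enumerate}
\end{lemma}

\begin{proof}
The gain of $(\eps s,\eps w)$ is $\eps^2\mathcal J+O(\eps^3)$, where $\mathcal J=\int\omega_0H(y,s)\,dt$ with $y_1=\dot s-\partial_{z_1}g_1(0)\,s$. It suffices to show that $\mathcal J$ takes both signs.

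In case (i), fix $0\ne\phi\in C_c^\infty(0,1)$ and $\bar y=(\bar y_1,\bar w)$. The loop $s=T\phi(t/T)\bar y_1$, $w=\phi'(t/T)\bar w$ gives $\mathcal J=Tq(\bar y)\int\phi'^2+O(T^2)$.

In case (ii), take $\bar y\in\cN\cap\ker b$ with $\ell(\bar y)\ne0$. Adding $\lambda s(t)\bar y$ to $y$ changes $\mathcal J$ by $\lambda\ell(\bar y)\int\omega_0s^2$, and $\lambda\in\R$ is arbitrary.

In case (iii), choose the $y_1$-axis inside $\cN$. Then $H$ is an indefinite form in the freely chosen functions $s$ and $w$.
\end{proof}

\subsection{The Semidefinite Cases}

\begin{proposition}\label{prop:A}
In \eqref{eq:normal}, suppose that $q\ge0$ and $b|_\cN=0$. If $b=0$, suppose also that we are in case (iii) of Lemma~\ref{lem:B0}. Then $\Sigma_2$ is STLC with small controls if and only if $a\ne0$, or $\ell|_\cN\ne0$, or the forms $Q_1|_\cN$ and $H$ are both indefinite.
\end{proposition}

\begin{proof}
\emph{Necessity.} Let $a=0$ and $\ell|_\cN=0$. If $H$ is semidefinite, use \eqref{eq:duhamel}. If $Q_1|_\cN$ is semidefinite, say nonnegative, then near the origin
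\[
\dot z_1\ge-C(\sqrt q+|z|),\qquad |H-q|\le\tfrac12q+Cz_1^2 .
\]
Consider a trajectory with $z_1(T)=0$, and put $I=\int_0^Tq$ and $Z_i=\max|z_i|$. Since $z_1$ vanishes at both ends, $Z_1$ is at most the integral of the negative part of $\dot z_1$. For small $T$ we get
\[
Z_1\le C(\sqrt{TI}+TZ_2),\qquad Z_2\le C(I+TZ_1^2),
\]
and so $Z_1\le C\sqrt{TI}$. By \eqref{eq:duhamel}, $z_2(T)\ge\frac14I-CTZ_1^2\ge0$.

\emph{Sufficiency.} When $b\ne0$, the first two conditions are covered by the linear test and Lemma~\ref{lem:quad}(ii). So we may assume that $b=0$ or that $Q_1|_\cN$ is indefinite.

If $Q_1|_\cN$ is indefinite, its regular zeros span $\cN$. We let $y_0$ be one of them, with $\ell(y_0)\ne0$ if $\ell|_\cN\ne0$. Otherwise we take $y_0$ from Lemma~\ref{lem:B0}(iii).

The points $(\eps y_0,0)$ form a line of equilibria along which the system can travel. As in the return method \cite{Cor}, it suffices to prove STLC with small controls at these points for small $\eps\ne0$. Indeed, we can then go to such a point, reach a neighborhood of it, and come back with a fixed control, whose flow is a local diffeomorphism.

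Moving the origin to $(\eps y_0,0)$ leaves $H$ unchanged. It replaces $a$ by $a+\eps\ell(y_0)$, and $b$ by $b_\eps=b+\eps\,dQ_1(y_0)\ne0$. If $a\neq0$ or $\ell(y_0)\ne0$, the linear test applies. So assume $a=\ell(y_0)=0$. If $\ell|_\cN\ne0$, then $Q_1|_\cN$ is semidefinite by the choice of $y_0$. Hence $b_\eps|_\cN=0$, and Lemma~\ref{lem:quad}(ii) applies. If $\ell|_\cN=0$, then $Q_1|_\cN$ and $H$ are indefinite. Hence $b_\eps|_\cN\ne0$, and Lemma~\ref{lem:quad}(iii) applies.
\end{proof}

There remains the case
\begin{equation}\label{eq:last}
a=0,\qquad q\ge0,\qquad b|_\cN\ne0,\qquad \ell=0\ \text{ on }\cN\cap\ker b,
\end{equation}
in which terms of higher order matter. Choose coordinates $y=(y_1,y',y'')$ with $b=y_1$ and $\cN=\{y''=0\}$. Either of $y'$ and $y''$ may be absent. Shift $y_1$ by a linear function of $z$ so that the linear part of $g_1$ is $y_1$. Then shift $y''$ by a multiple of $z_1$ so that $\ell=\beta y_1$ for a constant $\beta$.

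The affine vector field $X(z)=\partial_{y_1}g(0,z)$ has $X(0)=(1,0)$. Its integral curve through the origin is an analytic graph $z_2=\gamma(z_1)$, with $\gamma(s)=\frac12\beta s^2+O(s^3)$. If $\beta=0$, then $\gamma\equiv0$.

Put $s=z_1$ and $\zeta=z_2-\gamma(z_1)$. Then \eqref{eq:duhamel} holds, with $h$ the restriction of $g_2-\gamma'g_1$ to the graph. By the choice of $\gamma$, this function has the form
\begin{equation}\label{eq:h}
h(s,y)=\alpha(s)+\beta_1(s)\cdot y'+\beta_2(s)\cdot y''+q(y'')-\gamma'(s)Q_1(y),
\end{equation}
where $\alpha,\beta_1,\beta_2$ are analytic and $O(s^2)$. We write $\alpha(s)=\alpha_2s^2+O(s^3)$.

\begin{proposition}\label{prop:B}
Assume \eqref{eq:last}.
\begin{enumerate}
\item[(i)] If $\beta Q_1$ depends only on $y''$, then $\Sigma_2$ is STLC with small controls if and only if $h$ takes both signs in every neighborhood of the origin.
\item[(ii)] Otherwise, $\Sigma_2$ \emph{fails} to be STLC with small controls if and only if $Q_1(0,y',0)\equiv0$ and $\alpha_2s^2+q(y'')$ is a definite form in $(s,y'')$.
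\end{enumerate}
\end{proposition}

\begin{proof}
(i) Necessity follows from \eqref{eq:duhamel}. For sufficiency, note that $h$ depends only on $s$ and $w=(y',y'')$. By the curve selection lemma \cite{Loj}, an analytic function that takes a given sign arbitrarily near the origin has that sign, for small $\tau>0$, along some analytic arc $\pi(\tau)$ with $\pi(0)=0$. For a bump function $\phi\ge0$, the gain of the loop $\pi(\eps\phi(t))$ has this sign.

(ii) \emph{Controllable cases.} Along loops we have $y_1=\dot s+O(|x|^2)$.

Suppose first that $Q_1(0,\bar y',0)\ne0$ for some $\bar y'$. Take $s=\pm\eps^3\phi$, $y'=\eps\phi\bar y'$ and $y''=0$, with $\phi\ge0$. Then $h=\mp\eps^5\beta\phi^3Q_1(0,\bar y',0)+O(\eps^6)$, so both signs occur. We may thus assume
\begin{equation}\label{eq:Q1}
Q_1=y_1\,\mu(y_1,y')+y''\cdot M(y_1,y')+Q_1(0,0,y''),
\end{equation}
where $\mu$ and $M$ are linear and not both zero. If the quadratic part $\alpha_2s^2+q(y'')$ of $h$ is indefinite, both signs occur at second order.

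Suppose next that $\alpha_2=0$. The loop $(\eps s,\eps y',0)$ has gain $\eps^3\int\omega_0h_3+O(\eps^4)$, where
\[
h_3=-\beta s\dot s\,\mu(\dot s,y')+s^2\lambda(s,y')
\]
for a linear form $\lambda$. This integral is odd in the loop, so both signs occur unless it vanishes identically. It does not vanish identically if $\mu=0$ and $\lambda\ne0$. If $\mu\ne0$, choose a loop on $(0,1)$ with $\int s\dot s\,\mu(\dot s,y')\ne0$. For this, take $s\ge0$ and $y'=0$ if $\mu$ depends on $y_1$, and take $y'$ proportional to $s\dot s$ otherwise. Now rescale the loop to
\begin{equation}\label{eq:rescale}
\big(Ts(t/T),\ y'(t/T)\big).
\end{equation}
The first term of $h_3$ contributes a nonzero multiple of $T^2$, up to $O(T^3)$, and the second contributes $O(T^3)$. So both signs occur again.

If $\alpha_2=0$ and $\mu=\lambda=0$, then $M\ne0$. In particular $y''$ is present, and $q$ supplies positive gains. Fix $c>0$ with $c\,q(v)\le\frac12|v|^2$ for all $v$, and take the loop
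\[
\big(\eps s,\ \eps y',\ \eps^2c\beta\,sM(\dot s,y')\big).
\]
By \eqref{eq:h} its gain is $\eps^4\int\omega_0h_4+O(\eps^5)$, where
\[
h_4\le-\tfrac12c\beta^2s^2|M(\dot s,y')|^2+C|s|^3\big(|s|+|\dot s|+|y'|\big).
\]
Choose $(s,y')$ on $(0,1)$ with $sM(\dot s,y')\not\equiv0$, and rescale as in \eqref{eq:rescale}. The first term dominates for small $T$, and we obtain negative gains.

\emph{The obstruction.} Suppose finally that \eqref{eq:Q1} holds and $\alpha_2s^2+q$ is definite. We may take it positive definite, by changing the sign of $z_2$ if necessary when $y''$ is absent. We have
\[
\dot s=y_1(1+\mu)+O(|x|)\big(|s|+|\zeta|+|y''|\big).
\]
Put $V=\zeta+\gamma(s)\mu/(1+\mu)$. In $\dot V$ the term $-\gamma'(s)y_1\mu$ of $h$ cancels. Since $\dot\mu=O(\rho)$ and $\zeta=V+O(|x|s^2)$, we obtain
\[
\dot V=\alpha_2s^2+q(y'')+O(\rho+|x|)\big(s^2+|y''|^2\big)+O(|V|).
\]
For small $\rho$ and $T$ this gives $\dot V\ge-C|V|$, and hence $V\ge0$. As $dV(0)=dz_2\ne0$, the system is not $\rho$-STLC.
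\end{proof}

The main result of this section collects these cases.

\begin{theorem}\label{thm:small}
For a system $\Sigma_2$ with arbitrary quadratic drift, the following procedure determines whether it is STLC with small controls.
\begin{enumerate}
\item If the linearization is controllable, the answer is yes.
\item If $B=0$, the answer is yes in case (i) of Lemma~\ref{lem:B0} and no in case (ii).
\item Otherwise bring the system to the form \eqref{eq:normal}. If $q$ is indefinite, the answer is yes. If not, arrange that $q\ge0$.
\item If $b|_\cN=0$, apply Proposition~\ref{prop:A}.
\item If $b|_\cN\ne0$, the answer is yes when $\ell$ is not identically zero on $\cN\cap\ker b$. Otherwise apply Proposition~\ref{prop:B}.
\end{enumerate}
For each $n$, the systems with this property form a semialgebraic set. For rational coefficients the property is decidable.
\end{theorem}

\begin{proof}
The procedure is correct by the preceding statements. Every test in it is a first-order formula over $\R$ in the coefficients, with the possible exception of the sign test in Proposition~\ref{prop:B}(i). We show that this test is one too.

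In that case, completing the square in \eqref{eq:h} gives
\[
h=\tilde\alpha(s)+\beta_1(s)\cdot y'+q_s\big(y''-y''_*(s)\big),
\]
with $q_s$ positive definite and $y''_*(0)=0$. So $h\ge0$ near the origin if and only if $\tilde\alpha\ge c|\beta_1|$ near $s=0$ for some $c>0$. Likewise $h\le0$ if and only if $y''$ is absent and $-\tilde\alpha\ge c|\beta_1|$. These conditions depend only on the first nonzero Taylor terms of $\tilde\alpha$ and $\beta_1$, or on their vanishing identically.

Since $\gamma'=X_2/X_1$, the coefficients of $X_1h$ are restrictions to the graph of polynomials in $z$ of degree at most $3$. By Schur's determinant formula, $\tilde\alpha$ is a unit times the restriction of a polynomial of degree at most $3n$. The same holds for each component of $\beta_1$.

The affine field $X$ acts by differentiation on the space of these polynomials, which has dimension $\binom{3n+2}2$. By the Cayley--Hamilton theorem, such a polynomial vanishes on the integral curve as soon as it vanishes there to that order. Thus only Taylor coefficients of order less than $\binom{3n+2}2$ matter, and these are rational functions of the data.

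For each $n$ we have therefore obtained, effectively, a first-order formula. By the Tarski--Seidenberg theorem \cite{BPR}, such a formula defines a semialgebraic set, and its truth at a rational point is decidable.
\end{proof}

\begin{example}
For system \eqref{eq:toy}, the shift $y_1=y-z/2$ gives $\gamma(s)=s^2$ and $h=s^2-s^2Y-2sy_1Y$, with $y'=Y$ and $y''$ absent. This is the obstruction in Proposition~\ref{prop:B}(ii), in agreement with \eqref{eq:toyV}. Its proof is the place where $\rho$ has to be small.
\end{example}

\section{Applications: Limits on Controllability Tests}

Theorem~\ref{thm:main} rules out more than a decision procedure. It also limits one-sided tests and algebraic criteria with arbitrary real constants.

\begin{corollary}\label{cor:limits}
For each $k\ge2$ there is a dimension $n$ such that the following hold for the systems $\Sigma_k$ of the class $\mathcal C$ in $\R^n$.
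\begin{enumerate}
\item Among systems with rational coefficients, neither those that are $1$-STLC nor those that are not form a recursively enumerable set.
\item Among systems with real coefficients, those that are $1$-STLC do not form a semialgebraic set.
\end{enumerate}
For $k=1$ the property is semialgebraic, and for rational coefficients it is decidable in polynomial time.
\end{corollary}

\begin{proof}
Append to $\Sigma^\iota$ a number $k-2$ of independent double integrators, each with its own control. This preserves \eqref{eq:class} and the answer, and it raises the rank to $k$. The first assertion now follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:Inf}.

The family lies on a line in the space of coefficients. A semialgebraic subset of $\R$ meets $\mathbb N$ in a finite or cofinite set, and such a set is decidable. This proves the second assertion.

The criterion of Proposition~\ref{prop:rank1} requires only linear algebra and a test of semidefiniteness, which gives the last statement.
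\end{proof}

\begin{remark}
Consider any effectively enumerable list of sufficient conditions for $1$-STLC, each verifiable by a finite computation. By the first assertion, it misses some controllable system of rank $2$ in $\mathcal C$. In the same way, any such list of obstructions misses some uncontrollable one. By the second assertion, no finite collection of rank and sign conditions on Lie brackets at the origin characterizes $1$-STLC for these systems in the dimension of Theorem~\ref{thm:main}.
\end{remark}

\begin{example}
The set of primes $p$ for which $p+2$ is prime equals $\W_\iota$ for some $\iota$. Hence $\mathcal C$ contains a rational system with two unactuated directions that is $1$-STLC if and only if there are infinitely many twin primes.
\end{example}

\section{Conclusions}

We have located the rank of underactuation at which local controllability of the quadratic systems of \cite{MB} ceases to admit a test. With controls in the unit cube, rank $1$ is settled by linear algebra, while rank $2$ is undecidable in a fixed dimension. With arbitrarily small controls, rank $2$ still has a semialgebraic criterion. The difference comes from the drift in the actuated directions, which feedback can no longer cancel once the controls saturate.

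The dimension in Theorem~\ref{thm:main} is determined by a universal Diophantine polynomial, and we have not tried to make it small. The construction uses both the exact value of the control bound and the faces of the cube. We do not know whether rank $2$ remains undecidable for controls in a Euclidean ball, or whether STLC with small controls is decidable for rank $3$.

\begin{thebibliography}{99}

\bibitem{Agr} A.~A. Agrachev, \emph{Is it possible to recognize local controllability in a finite number of differentiations?}, in Open Problems in Mathematical Systems and Control Theory, Springer, London, 1999, pp.~15--18.

\bibitem{Agu} C.~O. Aguilar, \emph{Local controllability of control-affine systems with quadratic drift and constant control-input vector fields}, in Proc. 51st IEEE Conference on Decision and Control, 2012.

\bibitem{Bas} J. Basto-Gon\c{c}alves, \emph{Second-order conditions for local controllability}, Systems Control Lett., 35 (1998), pp.~287--290.

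\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, Berlin, 2006.

\bibitem{BM18} K. Beauchard and F. Marbach, \emph{Quadratic obstructions to small-time local controllability for scalar-input systems}, J. Differential Equations, 264 (2018), pp.~3704--3774.

\bibitem{BM22} K. Beauchard and F. Marbach, \emph{A unified approach of obstructions to small-time local controllability for scalar-input systems}, arXiv:2205.14114.

\bibitem{Cor} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, Providence, RI, 2007.

\bibitem{Dav} M. Davis, \emph{Hilbert's tenth problem is unsolvable}, Amer. Math. Monthly, 80 (1973), pp.~233--269.

\bibitem{DL} J. Denef and L. Lipshitz, \emph{Decision problems for differential equations}, J. Symbolic Logic, 54 (1989), pp.~941--950.

\bibitem{Ghe} T. Gherdaoui, \emph{Quadratic obstructions to small-time local controllability for multi-input systems}, arXiv:2412.17384.

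\bibitem{HL} R.~M. Hirschorn and A.~D. Lewis, \emph{Geometric local controllability: second-order conditions}, in Proc. 41st IEEE Conference on Decision and Control, 2002.

\bibitem{KawC} M. Kawski, \emph{The complexity of deciding controllability}, Systems Control Lett., 15 (1990), pp.~9--14.

\bibitem{KawH} M. Kawski, \emph{High-order small-time local controllability}, in Nonlinear Controllability and Optimal Control, Dekker, New York, 1990, pp.~431--467.

\bibitem{KN} M.~I. Krastanov and M.~N. Nikolova, \emph{On the small-time local controllability}, Systems Control Lett., 177 (2023).

\bibitem{Loj} S. {\L}ojasiewicz, \emph{Ensembles semi-analytiques}, lecture notes, IH\'ES, 1965.

\bibitem{Mar} F. Marbach, \emph{Small-time local controllability of nonlinear ODEs}, habilitation thesis, Universit\'e PSL, 2026, arXiv:2612.49070.

\bibitem{MB} M.~R. Mouyebe and A.~M. Bloch, \emph{On the local controllability of a class of quadratic systems}, arXiv:2410.04770.

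\bibitem{Ric} D. Richardson, \emph{Some undecidable problems involving elementary functions of a real variable}, J. Symbolic Logic, 33 (1968), pp.~514--520.

\bibitem{Soa} R.~I. Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, Berlin, 1987.

\bibitem{Son} E.~D. Sontag, \emph{Controllability is harder to decide than accessibility}, SIAM J. Control Optim., 26 (1988), pp.~1106--1118.

\bibitem{Sus83} H.~J. Sussmann, \emph{Lie brackets and local controllability: a sufficient condition for scalar-input systems}, SIAM J. Control Optim., 21 (1983), pp.~686--713.

\bibitem{Sus87} H.~J. Sussmann, \emph{A general theorem on local controllability}, SIAM J. Control Optim., 25 (1987), pp.~158--194.

\end{thebibliography}

\end{document}
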